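\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\so}{\mathsf{s}}
\newcommand{\ea}{\mathsf{e}}
\newcommand{\no}{\mathsf{n}}
\newcommand{\we}{\mathsf{w}}
\newtheorem{thm}{Theorem}[section]

\title[Undecidability of Quasimodularity]{Unitary Matrix Integrals and the Undecidability of Quasimodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Novak showed that the large $N$ corrections to the free energy of the commutator of two Haar unitary matrices are quasimodular forms. We replace the commutator by a linear combination of words $U_aV_bU_c^*V_d^*$ in independent Haar matrices. The expansion persists, uniformly on an explicit disc. However, when complex algebraic coefficients are allowed, it is undecidable for each fixed $g\geq 2$ whether the genus $g$ term is quasimodular, and its radius of convergence can be a noncomputable number. For the spherical integral averaged against rational powers of Cauchy kernels in two Haar matrices, we prove undecidability for the coefficientwise expansion in all genera at once.
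\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
Novak \cite{N1} proved two things about averaged hypergeometric functions of the Circular Unitary Ensemble: their logarithms have topological expansions beginning in genus one, and every later term is a quasimodular form. The purpose of this paper is to show how far these statements extend. The first holds for a large class of multimatrix integrals, with uniform error bounds. The second fails in this class, and no algorithm can identify the cases in which it survives. The reason is that these integrals can carry out arbitrary computations in any prescribed finite range of genera.

\subsection{Commutator integral}
Let $U,V$ be independent Haar unitary matrices of rank $N$. Averaging the spherical integral
\[
K_N(q,A,B)=\int_{\mathrm U_N}e^{qN\Tr AUBU^*}\,\mathrm dU
\]
at $A=V$, $B=V^*$ gives the commutator integral
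\begin{equation}\label{eqn:Commutator}
K_N(q)=\E\, e^{qN\Tr UVU^*V^*}
=\sum_{d=0}^\infty q^d\sum_{\lambda\in\Y_N^d}\prod_{\Box\in\lambda}\Big(1+\frac{c(\Box)}N\Big)^{-1};
\end{equation}
see \cite[Equation (22)]{PBN}. Here $\Y^d$ is the set of Young diagrams with $d$ cells, $\Y_N^d$ consists of those with at most $N$ rows, and $c(\Box)$ is the column index minus the row index. By \cite{N1}, we have
\[
\log K_N(q)\sim\sum_{g=1}^\infty N^{2-2g}\vec F_g(q),
\qquad e^{\vec F_1(q)}=\prod_{n=1}^\infty\frac1{1-q^n},
\]
coefficientwise in $q$, and for $g\geq2$ the series $\vec F_g$ is a polynomial in the Eisenstein series $E_2,E_4,E_6$. The passage from coefficients to functions is the subject of the sequel \cite{N2}.

\subsection{Tile integrals}
The word $UVU^*V^*$ is read around a square whose opposite sides have the same color. We now allow any colors. A \emph{tile set} is a finite set $T$ of unit squares, each $t\in T$ having colors $\so(t),\ea(t),\no(t),\we(t)$ on its south, east, north and west sides. Distinct tiles may have the same colors. In a \emph{tiling}, tiles are not rotated and adjacent sides have equal colors. A \emph{weighted} tile set also has weights $c_t\in\C$, and we put $\|T\|=\sum_t|c_t|$. The weight of a tiling is the product of the weights of its tiles.

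Take independent Haar unitary matrices $U_a,V_b$ indexed by the colors, and define
\[
P_T=\sum_{t\in T}c_t\,U_{\so(t)}V_{\ea(t)}U_{\no(t)}^*V_{\we(t)}^*,
\qquad K_N^T(q)=\E\,e^{qN\Tr P_T}.
\]
For a subgroup $L\leq\Z^2$ of finite index $[L]$, let $Z_L(T)$ be the total weight of the tilings of the torus $\mathbb R^2/L$.

\begin{thm}\label{thm:Expansion}
For every weighted tile set $T$ there are functions $F_g^T$, holomorphic for $|q|<1/\|T\|$, with the following property. If $k\in\N$ and $\rho<1/(e\|T\|)$, then $K_N^T$ has no zero in $|q|\leq\rho$ for large $N$, and
\[
\log K_N^T(q)=\sum_{g=1}^kN^{2-2g}F_g^T(q)+O(N^{-2k})
\]
uniformly on this disc. The leading term is
\begin{equation}\label{eqn:Lind}
F_1^T(q)=\sum_L Z_L(T)\frac{q^{[L]}}{[L]}.
\end{equation}
The statement becomes false if $e$ is replaced by a smaller constant.
\end{thm}

For unit weights, $\exp F_1^T$ is Lind's zeta function \cite{Lind} of the $\Z^2$-action on tilings of the plane. Thus Euler's product appears in \cite{N1} as the zeta function of a single point. For the polynomial $UV_1U^*V_1^*+UV_2U^*V_2^*$, the limit is instead $\prod_n(1-2q^n)^{-1}$.

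We claim nothing new for the commutator itself. Surface expansions of individual moments of Haar matrices are known in general \cite{Buc,MP}, as are expansions of the free energy for small real actions \cite{GN}. Gaussian models of the present type count branched covers \cite{KosSW}. Our action is not real, and the uniform estimate comes from showing that the commutator dominates the moments of every tile set.

\subsection{Higher genus}
Gurevich and Koryakov \cite{GK} proved that no algorithm decides whether a tile set has a doubly periodic tiling. By \eqref{eqn:Lind}, the vanishing of $F_1^T$ is therefore undecidable, even for unit weights.

Quasimodularity concerns genus at least two, where this argument does not apply. Any finite collection of tiles in which each color occurs as often on the east as on the west, and as often on the north as on the south, can be glued into a closed surface with cone points. This condition is linear, hence decidable; compare \cite{CGG}. Haar integration adds further branch points, with signs. Our main construction cancels the unwanted singularities of both kinds.

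A \emph{square-tiled surface} of degree $d$ is a pair $(\sigma,\tau)$ in the symmetric group $\mathrm S^d$. The square $\sigma(i)$ is glued to the east of square $i$, and $\tau(i)$ to its north. Let
\[
S_g(q)=\sum_{d=1}^\infty\frac{q^d}{d!}\,\#\{(\sigma,\tau)\in\mathrm S^d\times\mathrm S^d \text{ connected of genus } g\}.
\]
For $g\geq2$ this is the coefficient of $u_1^{2g-2}$ in the general series of \cite[Section 4]{N1}, and hence is quasimodular; see also \cite{EO}.

A \emph{bordered} tile set is an unweighted tile set $\B$ with four subsets $\B_\so,\B_\ea,\B_\no,\B_\we$. A \emph{picture} of size $n$ is a tiling of the $n\times n$ square in which the tiles along each side belong to the corresponding subset. Let $a_n$ be the number of such pictures.

\begin{thm}\label{thm:Universal}
Fix $k\geq2$. There is an algorithm which turns any bordered tile set $\B$ into a tile set $T$ with complex algebraic weights such that, as power series,
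\[
F_g^T(q)=\sum_{n=1}^\infty S_g\big(a_nq^{n^2}\big),\qquad 2\leq g\leq k.
\]
The weights belong to a finite set depending only on $k$.
\end{thm}

Pictures can record the history of a Turing machine, and this has the following consequences.

\begin{thm}\label{thm:Undecidable}
Fix $k\geq2$, and consider tile sets with complex algebraic weights.
\begin{enumerate}
\item No algorithm distinguishes those $T$ with $F_g^T=\vec F_g$ for $1\leq g\leq k$ from those for which each of $F_1^T,\dots,F_k^T$ has radius of convergence at most $1/2$.
\item For every computable function $\phi\colon\N\to\N$ there are $T$ and $m>\phi(\#T)$ such that $F_g^T(q)=S_g(q^m)$ for $2\leq g\leq k$.
\item There is a $T$ for which $F_2^T,\dots,F_k^T$ have a common radius of convergence which is a noncomputable real number.
\end{enumerate}
\end{thm}

The $q$-expansion of a quasimodular form of any level converges in the unit disc. Hence, for each fixed $g\geq2$, it is undecidable whether $F_g^T$ is quasimodular, whether or not a level is prescribed. Noncomputable entropies and critical points are known for systems on a fixed planar lattice \cite{HM,PLC}. We know of no earlier result of this kind for the higher genus terms of a matrix integral.

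\subsection{All orders}
The tile sets above depend on $k$, and we do not know whether positive weights would suffice. Two neighboring classes of integrals allow us to treat all orders at once. The first involves Ginibre matrices, whose entries are independent centered complex Gaussians of variance $1/N$.

\begin{thm}\label{thm:Ginibre}
Let $P$ range over noncommutative polynomials of degree at most five, with nonnegative integer coefficients, in independent Ginibre matrices, one independent Haar unitary matrix, and their adjoints. No algorithm decides whether $\E(\Tr P)^d=0$ for all $N\geq d\geq1$.
\end{thm}

The second class uses two Haar matrices and only the functions considered in \cite{N1}. The hypergeometric function without parameters is the Cauchy kernel
\[
G_N(z,A,B)=\det(I-zA\otimes B)^{-1}=\exp\sum_{n=1}^\infty\frac{z^n}n\Tr A^n\Tr B^n.
\]
A \emph{Cauchy product} is a finite product $R_N(z)$ of factors $G_N(z^a,X^a,Y^{-b})^\epsilon$, with $a,b\in\N$, $\epsilon\in\mathbb Q$ and $X,Y\in\{U,V\}$. Powers are defined by the series above, for $|z|<1$.

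\begin{thm}\label{thm:Cauchy}
There is an algorithm which turns a deterministic counter machine, started with empty counters, into a Cauchy product such that
\[
\log\E\big[K_N(q,V,V^*)R_N(2q)\big]\sim\sum_{g=1}^\infty N^{2-2g}F_g(q)
\]
coefficientwise in $q$, and the following holds. If the machine does not halt, then $F_g=\vec F_g$ for every $g$. If it halts, then every $F_g$ has radius of convergence at most $1/2$.
\end{thm}

The halting problem for these machines is undecidable \cite{Minsky}, so no algorithm distinguishes the two cases.

\section{Asymptotics of Tile Integrals}
This section contains the proof of Theorem \ref{thm:Expansion}.

\subsection{Weingarten calculus}
Write $\iota$ for the identity of $\mathrm S^d$, and $|\pi|$ for $d$ minus the number of cycles of $\pi$. A sequence of transpositions $(i_1\ j_1),\dots,(i_m\ j_m)$, written with $i_l<j_l$, is \emph{monotone} if $j_1\leq\dots\leq j_m$. Given a function $f$ on $\{1,\dots,d\}$, define $\omega_f$ by
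\begin{equation}\label{eqn:Monotone}
\sum_{\pi\in\mathrm S^d}\omega_f(\pi)\,\pi=\sum_{m=0}^\infty(-\hbar)^m\sum(i_1\ j_1)\cdots(i_m\ j_m),
\end{equation}
where the inner sum is over monotone sequences with $f(i_l)=f(j_l)$ for all $l$. We omit $f$ when it is constant. For $(d-1)|\hbar|<1$, the moduli of the terms in \eqref{eqn:Monotone} add up to at most $\prod_{j<d}(1-j|\hbar|)^{-1}$.

For $N\geq d$ and $\hbar=1/N$, the Weingarten formula \cite{CS,MN} reads
\[
\E\prod_{i=1}^dU_{x_iy_i}\overline{U_{x'_iy'_i}}
=N^{-d}\sum_{\pi,\pi'\in\mathrm S^d}\omega(\pi'\pi^{-1})\prod_{i=1}^d\delta_{x_i,x'_{\pi(i)}}\delta_{y_i,y'_{\pi'(i)}}.
\]
Here $\omega$ is a class function. Monomials with unequal numbers of entries and conjugate entries have mean zero. Monotone sequences on disjoint sets merge in exactly one way, so $\omega_f$ is supported on permutations preserving $f$ and is the product of the functions $\omega$ of the fibers of $f$.

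\subsection{Moments}
The vertices of the square-tiled surface $(\sigma,\tau)$ correspond to the cycles of $[\sigma,\tau]=\sigma\tau\sigma^{-1}\tau^{-1}$. A cycle of length $m$ lists the squares whose southwest corner is a given vertex, and the angle there is $2\pi m$. For a connected surface of genus $g$, Euler's formula gives $|[\sigma,\tau]|=2g-2$. A tiling of $(\sigma,\tau)$ is a map $t\colon\{1,\dots,d\}\to T$ such that
\[
\ea(t_i)=\we(t_{\sigma(i)}),\qquad \no(t_i)=\so(t_{\tau(i)}).
\]
Write $c(t)$ for its weight.

Expand $(\Tr P_T)^d$ as a sum over all maps $t$ and over matrix indices $sw_i,se_i,ne_i,nw_i$ at the corners of the squares. Apart from its weight, square $i$ contributes
\[
U_{\so(t_i)}[sw_i,se_i]\;V_{\ea(t_i)}[se_i,ne_i]\;
\overline{U_{\no(t_i)}[nw_i,ne_i]}\;\overline{V_{\we(t_i)}[sw_i,nw_i]}.
\]
Apply the Weingarten formula to each color. This produces two color-preserving matchings $\sigma,\sigma'$ of east sides with west sides, two such matchings $\tau,\tau'$ of north sides with south sides, and the constraints
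\[
se_i=sw_{\sigma'(i)},\quad ne_i=nw_{\sigma(i)},\quad nw_i=sw_{\tau'(i)},\quad ne_i=se_{\tau(i)}.
\]
All indices are determined by $sw$, which must be constant on the cycles of $\gamma=\sigma'\tau\sigma^{-1}\tau'^{-1}$. There are $N^{d-|\gamma|}$ choices. Writing $\sigma'=\alpha\sigma$ and $\tau'=\beta^{-1}\tau$, we have $\gamma=\alpha[\sigma,\tau]\beta$, and the Weingarten factor is $N^{-2d}\omega_{\we\circ t}(\alpha)\omega_{\so\circ t}(\beta)$. We have obtained the following formula.

\begin{thm}\label{thm:Moments}
For $N\geq d$ we have $\E(N\Tr P_T)^d=M_d(1/N)$, where
\[
M_d(\hbar)=\sum_{(\sigma,\tau,t)}c(t)\sum_{\alpha,\beta\in\mathrm S^d}
\omega_{\we\circ t}(\alpha)\,\omega_{\so\circ t}(\beta)\,\hbar^{|\alpha[\sigma,\tau]\beta|}
\]
and the outer sum is over tiled surfaces of degree $d$.
\end{thm}

Commutators are even permutations, so \eqref{eqn:Monotone} shows that $M_d$ is an even function. Its value at zero is the total weight of the tiled surfaces with $[\sigma,\tau]=\iota$.

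To bound $M_d$, take absolute values and discard all conditions on colors. For fixed $\tau$, the $\sigma$ giving a prescribed commutator form either the empty set or a coset of the centralizer of $\tau$. Each permutation is therefore the commutator of at most $d!\,|\Y^d|$ pairs. For $|\hbar|\leq d^{-2}$, each of the remaining sums over $\alpha,\beta,\gamma$ is at most $\prod_{j<d}(1-jd^{-2})^{-1}\leq2$. For the last sum we use $\sum_\gamma|\hbar|^{|\gamma|}=\prod_{j<d}(1+j|\hbar|)$. Cauchy's estimate now gives
\begin{equation}\label{eqn:Taylor}
\frac{M_d(\hbar)}{d!}=\sum_{j=0}^\infty m_{d,j}\hbar^{2j},
\qquad |m_{d,j}|\leq8\,|\Y^d|\,\|T\|^d\,d^{4j}.
\end{equation}

\subsection{Comparison with the commutator}
We also need a bound valid when $d$ is large compared with $N$. Give $\operatorname{End}((\C^N)^{\otimes d})$ the inner product $\langle X,Y\rangle=\Tr XY^*$. For a sequence of colors $f$, put $U_f=U_{f(1)}\otimes\dots\otimes U_{f(d)}$, and define $V_f$ likewise. The maps
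\[
\Pi_{f,f'}X=\E\,U_fXU_{f'}^*,\qquad \Pi X=\E\,U^{\otimes d}X(U^{\otimes d})^*
\]
are averages of unitary representations, hence orthogonal projections onto their fixed vectors. The second representation is the restriction of the first to the diagonal subgroup. Thus $\|\Pi_{f,f'}X\|\leq\|\Pi X\|$.

For any four sequences of colors, the Cauchy--Schwarz inequality gives
\begin{align*}
\big|\E\Tr U_{f_1}V_{f_2}U_{f_3}^*V_{f_4}^*\big|^2
&=\big|\E\langle\Pi_{f_1,f_3}V_{f_2},\Pi_{f_1,f_3}V_{f_4}\rangle\big|^2\\
&\leq\E\|\Pi V_{f_2}\|^2\;\E\|\Pi V_{f_4}\|^2.
\end{align*}
Exchanging the order of integration, we find
\begin{align*}
\E\|\Pi V_f\|^2&=\E\langle U^{\otimes d},V_fU^{\otimes d}V_f^*\rangle
=\E\|\Pi_{f,f}U^{\otimes d}\|^2\\
&\leq\E\|\Pi U^{\otimes d}\|^2=\E(\Tr UVU^*V^*)^d.
\end{align*}
The last moment is given by \eqref{eqn:Commutator}. There, a column of height $h\leq N$ contributes at most
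\[
\prod_{i=0}^{h-1}(1-i/N)^{-1}\leq(N^N/N!)^{h/N}\leq e^h,
\]
because the factors increase with $i$. Summing over $d$-tuples of tiles proves the following.

\begin{thm}\label{thm:Comparison}
For all $N,d\in\N$ and every weighted tile set $T$,
\[
|\E(N\Tr P_T)^d|\leq\|T\|^d\,\E(N\Tr UVU^*V^*)^d\leq d!\,|\Y^d|\,(e\|T\|)^d.
\]
\end{thm}

\subsection{Uniform expansion}
For all $N,d,k\in\N$ we now have
\[
\Big|\frac{\E(N\Tr P_T)^d}{d!}-\sum_{j<k}\frac{m_{d,j}}{N^{2j}}\Big|
\leq(1+8k)\,|\Y^d|\,(e\|T\|)^d\Big(\frac{2d^2}N\Big)^{2k}.
\]
Indeed, if $N\geq2d^2$ we sum the tail of \eqref{eqn:Taylor}. Otherwise we bound each term on the left separately, by Theorem \ref{thm:Comparison} and \eqref{eqn:Taylor}. Since $|\Y^d|=e^{o(d)}$, summing over $d$ gives
\[
K_N^T(q)=\sum_{j<k}N^{-2j}H_j(q)+O(N^{-2k}),\qquad |q|\leq\rho.
\]
Here $H_j(q)=\delta_{j0}+\sum_{d\geq1}m_{d,j}q^d$ is holomorphic for $|q|<1/\|T\|$.

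A transitive commuting pair in $\mathrm S^d$ is specified by the stabilizer $L\leq\Z^2$ of the point $1$ and one of $(d-1)!$ labelings of the other cosets. By the Exponential Formula, $H_0$ is the exponential of the series \eqref{eqn:Lind}. That series converges for $|q|<1/\|T\|$, since there are at most $d^2$ subgroups of index $d$ and each has $|Z_L|\leq\|T\|^d$. Hence $H_0$ has no zeros, and we may take logarithms. This yields the expansion in Theorem \ref{thm:Expansion}, with coefficients determined by the formal identity
\begin{equation}\label{eqn:FormalLog}
\sum_{g=1}^\infty\hbar^{2g-2}F_g^T(q)=\log\Big(1+\sum_{d=1}^\infty\frac{q^d}{d!}M_d(\hbar)\Big).
\end{equation}

Finally, for $1/e<q<1$ the column of height $N$ in \eqref{eqn:Commutator} gives $K_N(q)\geq(qN)^N/N!\to\infty$, while $\vec F_1(q)$ is finite. So the constant $e$ is optimal, and Theorem \ref{thm:Expansion} is proved.

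\section{Universality}
We prove Theorem \ref{thm:Universal} in two steps. We first count tiled surfaces whose cone points are confined to special vertices, and then choose weights which enforce this restriction.

\subsection{Walls and nodes}
Cutting a tiling into blocks by means of signals is a standard device; see for instance \cite{Jeandel}. We need a version which works on surfaces.

A \emph{label} is a subset of $\{\mathsf h,\mathsf v,\mathsf d\}$ whose cardinality is not two. Given a bordered tile set $\B$, we define an unweighted tile set $\Gamma$. A tile of $\Gamma$ is a tile $b\in\B$ with a label at each corner, subject to these rules.
\begin{enumerate}
\item The two ends of a horizontal side either both contain $\mathsf h$ or both omit it. In the first case the side is called a \emph{wall}.
\item The same holds for vertical sides and $\mathsf v$.
\item The southwest and northeast corners either both contain $\mathsf d$ or both omit it.
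\item If the south side is a wall then $b\in\B_\so$, and similarly for the other sides.
\end{enumerate}
The color of a side records the labels at its two ends, in order. If the side is not a wall, it also records the color of $b$ there.

On a $\Gamma$-tiled surface, each vertex has a well-defined label. Call the vertex a \emph{node} if this label is $\{\mathsf h,\mathsf v,\mathsf d\}$. Call the tiled surface \emph{admissible} if every vertex other than a node has angle $2\pi$. Let $\Phi_g(q)$ be the exponential generating function, by degree, of connected admissible surfaces of genus $g$.

A connected admissible surface without nodes is a torus. Suppose there is a node, and cut along all walls. Every edge at a node is a wall. At any other vertex, either there is no wall or a single wall passes straight through. Each piece is therefore a flat surface without interior cone points, whose boundary is straight except for right angles at the nodes.

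By Gauss--Bonnet, a piece with Euler characteristic $\chi$ has $4\chi$ right angles. A piece touching a node is thus a disc with four corners. Its developing map takes the boundary once around a rectangle, so the piece is that rectangle. Each of its sides joins two consecutive nodes along a wall. The piece across this side is then another rectangle, sharing the entire side. By connectedness, all pieces are rectangles.

In a piece $[0,a]\times[0,b]$, the symbol $\mathsf d$ propagates from $(0,0)$ to $(n,n)$, where $n=\min(a,b)$. This point is on a wall, so it is a node, and therefore $a=b$. Adjacent squares have the same size, so all pieces are squares of a common size $n$.

The labels in a piece are now forced. Boundary points other than corners have label $\{\mathsf h\}$ or $\{\mathsf v\}$. Interior points have label $\{\mathsf d\}$ on the main diagonal and $\varnothing$ elsewhere, because the other diagonals through interior points reach the boundary away from the corners. The only remaining datum in a piece is a picture of size $n$.

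Conversely, subdivide every square of a connected square-tiled surface into $n^2$ cells, and give it these labels and any picture. The result is admissible. The two constructions are inverse, and they preserve the genus and the automorphism group of the decorated surface. An exponential generating function counts each isomorphism class with weight $1/|\mathrm{Aut}|$, so we have the following.

\begin{thm}\label{thm:Admissible}
For $g\geq2$ we have $\Phi_g(q)=\sum_{n\geq1}S_g(a_nq^{n^2})$. For $g=1$ the same holds after adding to the right side the generating function of $\Gamma$-tiled tori without nodes.
\end{thm}

\subsection{Cancellation of branch points}
We will weight vertices by power sums, as in the theory of dually weighted graphs \cite{KazSW}. The same weights, placed on edges, will remove the Weingarten corrections.

Put $r=2k-1$, and let $x_1,\dots,x_r$ be the roots of $\sum_{j=0}^r(-1)^jX^{r-j}/j!$. Then $\prod_j(1+x_jz)\equiv e^z$ modulo $z^{r+1}$. Taking logarithms shows that the power sums $p_m=\sum_jx_j^m$ satisfy
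\begin{equation}\label{eqn:PowerSums}
p_1=1,\qquad p_2=\dots=p_r=0.
\end{equation}

A tile of $T$ is a tile of $\Gamma$ with an \emph{index} in $\{1,\dots,r\}$ on each side, and on each corner which is not a node. The color of a side records its color in $\Gamma$, its own index, and the indices at its ends. The weight of the tile is the product of the numbers $x_j$ given by the indices on its west side, its south side, and its southwest corner if that corner has one.

A $T$-tiling of $(\sigma,\tau)$ is then a $\Gamma$-tiling together with arbitrary indices on the edges and on the vertices which are not nodes. An edge with index $j$ has weight $x_j$. A vertex with index $j$ and angle $2\pi m$ has weight $x_j^m$.

In Theorem \ref{thm:Moments}, fix the $\Gamma$-tiled surface and the vertex indices. The west color of square $i$ is a pair $(f(i),j(i))$, where $f$ is now fixed and $j(i)$ is the index of that edge. Consider
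\[
\sum_{j\colon\{1,\dots,d\}\to\{1,\dots,r\}}x_{j(1)}\cdots x_{j(d)}\;\omega_{(f,j)}(\alpha).
\]
A monotone sequence of $m$ transpositions preserving $f$ defines a graph on $\{1,\dots,d\}$. It occurs in \eqref{eqn:Monotone} for $(f,j)$ exactly when $j$ is constant on each component $C$ of this graph. Summing over $j$ therefore gives it the weight $(-\hbar)^m\prod_Cp_{|C|}$. If $1\leq m<r$, some component has between $2$ and $r$ elements, and the weight vanishes by \eqref{eqn:PowerSums}. The displayed sum is thus $\delta_{\alpha,\iota}+O(\hbar^r)$. The same argument applies to the south sides and $\beta$.

Now sum over the vertex indices. We obtain
\[
M_d(\hbar)=\sum_{\Gamma\text{-tiled surfaces}}\hbar^{|[\sigma,\tau]|}\prod_vp_{m(v)}+O(\hbar^r),
\]
where $v$ runs over the vertices which are not nodes and $2\pi m(v)$ is the angle at $v$. If some $m(v)$ lies between $2$ and $r$, the term vanishes. If some $m(v)$ exceeds $r$, then $|[\sigma,\tau]|\geq r$. Modulo $\hbar^r$, only admissible surfaces remain, each with weight $\hbar^{|[\sigma,\tau]|}$. Admissibility is a condition on each component, so the Exponential Formula and \eqref{eqn:FormalLog} give the following.

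\begin{thm}\label{thm:Cancellation}
For this tile set $T$, we have $F_g^T=\Phi_g$ for $1\leq g\leq k$.
\end{thm}

Together with Theorem \ref{thm:Admissible}, this proves Theorem \ref{thm:Universal}.

\section{Undecidability}
It remains to prove Theorems \ref{thm:Undecidable}, \ref{thm:Ginibre} and \ref{thm:Cauchy}.

\subsection{Periodic tilings}\label{sec:Periodic}
We first note that each $S_g$ has radius of convergence one. Its coefficient of $q^d$ is at most $|\Y^d|d^{4g-4}$, by our count of commutators. In the other direction, take a full cycle $\tau\in\mathrm S^{2g-1}$ and a permutation $\sigma$ conjugating $\tau$ to $\tau^2$. This is a connected surface of genus $g$. Its subdivisions give infinitely many $d$ for which the coefficient is at least $1/d$, since a connected surface of degree $d$ has at most $d$ automorphisms.

Let $W$ be an unweighted tile set. Let $\B$ consist of all $(t,a,b,\varepsilon)$, where $t\in W$, $a$ and $b$ are colors of $W$, and $\varepsilon\in\{0,1\}$. The south, east, north and west colors of this tile are
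\[
(\so(t),a),\quad(\ea(t),b),\quad(\no(t),a),\quad(\we(t),b).
\]
A tile belongs to a border set when the two entries of the corresponding color are equal. In a picture, $a$ is constant along columns and $b$ along rows, so the $W$-colors on opposite borders agree. Hence
\[
a_n=2^{n^2}Z_{n\Z^2}(W).
\]

Suppose $W$ has a doubly periodic tiling. Then $a_n\geq2^{n^2}$ for some $n$. By Theorem \ref{thm:Admissible}, every $\Phi_g$ dominates $S_g((2q)^{n^2})$ coefficientwise, and so has radius of convergence at most $1/2$.

Suppose $W$ has no doubly periodic tiling. Then every $a_n$ vanishes. Moreover, there is no $\Gamma$-tiled torus without nodes. The lift of such a torus to the plane would have walls in at most one direction, since horizontal and vertical walls cross at nodes. With no walls, it would give a doubly periodic $W$-tiling. Otherwise, the strip between consecutive walls would be a periodic $W$-tiled strip with the same colors on both borders, and stacking copies of it would give a doubly periodic tiling. Thus there is no nonempty admissible surface, and $\Phi_g=0$ for every $g$.

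Take $T$ from Theorem \ref{thm:Cancellation}, and adjoin a commutator tile of weight one with new colors. This multiplies $K_N^T$ by $K_N$, so the first $k$ terms of the expansion become $\vec F_g+\Phi_g$. An algorithm as in Theorem \ref{thm:Undecidable}(1) would decide whether $W$ has a doubly periodic tiling, contradicting \cite{GK}.

\subsection{Turing machines}
Consider a deterministic Turing machine which starts at the left end of a blank one-sided tape, never leaves the tape, and runs forever. Declare some of its states \emph{active}. Let $\ell(n)$ be the number of times among $0,\dots,n-1$ at which it is in an active state.

We use the usual encoding of computations by tiles; compare \cite{Robinson}. The content of a tape cell is its symbol, together with the machine's state if the head is there. The next content is a function $\psi(x,y,z)$ of the present content $y$ and its neighbors $x,z$, where $x$ is an end marker for the first cell. Take one tile for each triple, with south, east, north and west colors
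\[
y,\quad(y,z),\quad\psi(x,y,z),\quad(x,y).
\]
On the west border require $x$ to be the end marker, and on the east border require $z$ to be blank. On the south border allow only triples occurring in the initial configuration. Finally, give each tile a bit which appears in both its east and west colors. If $y$ contains the head, this bit must record whether the state is active.

Up to time $n-1$ the head stays in the first $n$ cells. By induction on the rows, there is exactly one picture of each size. Its rows are the successive configurations, and its bits mark the active ones.

For Theorem \ref{thm:Undecidable}(2), allow only active tiles on the north border. Then $a_n$ is one if time $n-1$ is active, and zero otherwise. Modify an arbitrary machine so that, on halting, it enters an active state once and then idles forever. If the original machine halts, Theorem \ref{thm:Universal} gives $F_g^T=S_g(q^{n^2})$ for $2\leq g\leq k$, with $n$ at least the halting time. Since $T$ is computable from the machine, a bound $n^2\leq\phi(\#T)$ would solve the halting problem.

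For Theorem \ref{thm:Undecidable}(3), leave the north border free and take two copies of each active tile. Converting a frequency into entropy in this way follows Hochman and Meyerovitch \cite{HM}. Now $a_n=2^{n\ell(n)}$, and the series in Theorem \ref{thm:Universal} has radius of convergence
\[
\rho=\inf_na_n^{-1/n^2}=2^{-\sup_n\ell(n)/n}.
\]
Indeed, for $q>\rho$ one of its summands diverges, while for $0<q<\rho$ we have $a_nq^{n^2}\leq(q/\rho)^{n^2}$ and $S_g(0)=0$.

Fix a recursively enumerable, nonrecursive set $E\subset\N$. The number $\eta=\sum_{i\in E}2^{-i}$ is noncomputable \cite{Specker}. Let $\eta_j$ be the part of this sum coming from those $i\leq j$ which are enumerated within $j$ steps. We construct a machine with $\sup_n\ell(n)/n=\eta$.

At stage $j$, put $L=2^{j^2}$. The machine erases its previous word, computes $\eta_j$, and writes $\eta_jL$ ones followed by $(1-\eta_j)L$ zeros. With binary counters carried along beside the head, this takes at least $L$ and at most $O(j^CL)$ steps, for a constant $C$. None of these steps is active. The machine then makes $L$ passes across the word, counting them with a marker which advances one cell per pass. Each pass takes between $L$ and $L+O(1)$ steps, and has one active step for each one in the word.

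During the $m$th pass, the stage has lasted at least $mL$ steps, of which at most $m\eta L$ were active. Thus $\ell(n)\leq\eta n$ for all $n$. The passes of stage $j$ take $L^2+O(L)$ steps, of which $\eta_jL^2$ are active, and everything before them takes $o(L^2)$ steps. So $\ell(n)/n\to\eta$ along the ends of the stages. Hence $\rho=2^{-\eta}$ is noncomputable, completing the proof of Theorem \ref{thm:Undecidable}.

\subsection{Ginibre matrices}
To cancel cone points to all orders, we use the moment identity of Diaconis and Shahshahani \cite{DS}, in the form \cite[Theorem 2.1]{DE}. Write $p_\mu(U)=\prod_i\Tr U^{\mu_i}$, and let $z_\mu$ be the order of the centralizer of a permutation of cycle type $\mu$. If $\mu$ and $\nu$ each have at most $N$ cells, then
\begin{equation}\label{eqn:DS}
\E\,p_\mu(U)\overline{p_\nu(U)}=\delta_{\mu\nu}z_\mu.
\end{equation}
These are also the moments obtained by replacing the traces $\Tr U^n$ with independent centered complex Gaussians of variance $n$.

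Let $\Gamma$ be constructed from $W$ as in Section \ref{sec:Periodic}. Take independent Ginibre matrices $X_a,Y_b$ indexed by its colors, and put
\[
P=U^*+\sum_{t\in\Gamma}U^{\kappa(t)}X_{\so(t)}Y_{\ea(t)}X_{\no(t)}^*Y_{\we(t)}^*,
\]
where $\kappa(t)=0$ if the southwest corner of $t$ is a node and $\kappa(t)=1$ otherwise.

In $(N\Tr P)^D/D!$, consider the terms with $d$ tile factors and $l=D-d$ factors $N\Tr U^*$. By Wick's formula, their Ginibre average is a sum over $\Gamma$-tiled surfaces of degree $d$, with summand
\[
\frac{N^{\#\{\text{nodes}\}-d}}{d!}\;\frac{(N\Tr U^*)^l}{l!}\prod_v\Tr U^{m(v)}.
\]
As before, $v$ runs over the vertices which are not nodes. For $N\geq D$, identity \eqref{eqn:DS} shows that the summand has mean zero unless every $m(v)$ equals one and there are exactly $l$ such vertices. In that case the surface is admissible, and the mean is $N^{-|[\sigma,\tau]|}/d!>0$.

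The moments therefore vanish for all $N\geq D\geq1$ exactly when there is no nonempty admissible surface. By Section \ref{sec:Periodic}, this happens exactly when $W$ has no doubly periodic tiling. Theorem \ref{thm:Ginibre} follows.

\subsection{Cauchy products}
Here the computation takes place in the exponent of $\Tr U^n$, through Conway's encoding of counter machines by multiplication \cite{Conway}.

A step of a counter machine depends on its state and on which counters are zero. It changes the state and changes each counter by at most one, keeping the counters nonnegative. We modify the given machine by adding a counter which increases at every step. If the original program halts, the machine enters a cleaning state, in which it decreases a nonzero counter as long as there is one. It then enters a final state with no move. The modified machine has no periodic configuration, reachable or not.

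Assign distinct primes to the states and counters, and let $Q$ be the square of their product. Encode a configuration as its state prime times the counter primes raised to the counter values. We also allow a cofactor coprime to $Q$, which never changes. One step of the machine is then a partial map $f$ on $\N$ without periodic points. Both membership in its domain and the ratio $f(n)/n$ depend only on $\gcd(n,Q)$. Let $s_0$ and $s_1$ be the primes of the initial and final states. The orbit of $s_0$ ends at $s_1$ if the machine halts, and is infinite otherwise.

Put $u_n=\Tr U^n$ and $v_n=\Tr V^n$, and define
\begin{align*}
\log R_N(z)={}&\sum_{\gcd(l,Q)=1}\frac{z^l}l\,v_l\bar u_{s_0l}
+\sum_{n\in\operatorname{dom}f}\frac{z^n}n\,u_n\bar u_{f(n)}\\
&+\sum_{\gcd(l,Q)=1}\frac{z^{s_1l}}{s_1l}\,u_{s_1l}\bar v_l.
\end{align*}
This is a Cauchy product. Indeed, the right side splits into finitely many sums of the following form, with $\delta\mid Q$ and $b\in\N$, and M\"obius inversion gives
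\[
\sum_{\gcd(n,Q)=\delta}\frac{z^n}n\Tr X^n\Tr Y^{-bn/\delta}
=\sum_{j\mid Q/\delta}\frac{\mu(j)}{\delta j}\log G_N(z^{\delta j},X^{\delta j},Y^{-bj}).
\]

Set $z=2q$. For $d\leq N$, the Weingarten formula gives the coefficient of $q^d$ in $K_N(q,V,V^*)$ as
\begin{equation}\label{eqn:String}
\frac1{d!}\sum_{\sigma,\pi\in\mathrm S^d}\omega(\sigma\pi^{-1})\,p_\sigma(V)\overline{p_\pi(V)},
\end{equation}
where permutations stand for their cycle types in the power sums. Each coefficient of $K_N(q,V,V^*)R_N(2q)$ thus involves finitely many monomials in the traces, independently of $N$. By \eqref{eqn:DS}, for large $N$ we may compute its mean as if the $u_n,v_n$ were independent Gaussians. The identities below hold in this coefficientwise sense.

Average first over the $u_n$ by Wick's formula. Pairing $\bar u_n$ with $u_n$ gives a factor $n$, which cancels the denominator of the term containing $u_n$. A connected diagram is either a cycle of $f$, of which there are none, or an orbit leading from some $s_0l$ to $s_1l$. If the machine does not halt, there are no diagrams and the average of $R_N$ is one. Hence $F_g=\vec F_g$ for all $g$.

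If the machine halts, let $m$ be one plus the sum of the orbit of $s_0$. The average of $R_N$ over the $u_n$ is
\[
\exp\sum_{\gcd(l,Q)=1}\frac{z^{ml}}l|v_l|^2.
\]
Put $y_l=(1-z^{ml})^{-1}$ if $\gcd(l,Q)=1$, and $y_l=1$ otherwise. This exponential multiplies the variance of $v_l$ by $y_l$, and the total mass by $\prod_ly_l$. With the new variances, the mean of $p_\sigma\overline{p_\pi}$ is
\[
y_\sigma\,\#\{\tau:\tau\sigma\tau^{-1}=\pi\},
\]
where $y_\sigma$ is the product of the $y_l$ over the cycle lengths of $\sigma$. From \eqref{eqn:String} we obtain
\[
\E\big[K_N(q,V,V^*)R_N(2q)\big]
=\prod_{l}y_l\;\sum_{d=0}^\infty\frac{q^d}{d!}\sum_{\sigma,\tau\in\mathrm S^d}y_\sigma\,\omega([\sigma,\tau]).
\]

Expand $\omega$ by \eqref{eqn:Monotone}. Only sequences of even length occur, so all signs are positive. Monotone sequences on disjoint sets merge uniquely, so the Exponential Formula applies. It shows that $F_g$ is the sum of $q^dy_\sigma/d!$ over pairs $(\sigma,\tau)$ with a monotone factorization of $[\sigma,\tau]$ of length $2g-2$, such that all these permutations together act transitively. For $g=1$ there is an additional term $\sum_l\log y_l$.

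All these terms have nonnegative Taylor coefficients. The choice $d=2$, $\sigma=\iota$, $\tau=(1\ 2)$, with every transposition equal to $(1\ 2)$, contributes
\[
\frac{q^2}{2\,(1-(2q)^m)^2}.
\]
Every $F_g$ therefore has radius of convergence at most $1/2$, which proves Theorem \ref{thm:Cauchy}.

\begin{thebibliography}{99}

\bibitem{Buc} T. Buc-d'Alch\'e, \emph{Topological expansion of unitary integrals and maps}, arXiv:2304.12785.

\bibitem{CGG} J.-R. Chazottes, J.-M. Gambaudo, F. Gautero, \emph{Tilings of the plane and Thurston semi-norm}, Geom. Dedicata 173 (2014).

\bibitem{CS} B. Collins, P. \'Sniady, \emph{Integration with respect to the Haar measure on unitary, orthogonal and symplectic group}, Comm. Math. Phys. 264 (2006).

\bibitem{Conway} J. H. Conway, \emph{Unpredictable iterations}, Proceedings of the 1972 Number Theory Conference, Boulder.

\bibitem{DE} P. Diaconis, S. N. Evans, \emph{Linear functionals of eigenvalues of random matrices}, Trans. Amer. Math. Soc. 353 (2001).

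\bibitem{DS} P. Diaconis, M. Shahshahani, \emph{On the eigenvalues of random matrices}, J. Appl. Probab. 31A (1994).

\bibitem{EO} A. Eskin, A. Okounkov, \emph{Asymptotics of numbers of branched coverings of a torus and volumes of moduli spaces of holomorphic differentials}, Invent. Math. 145 (2001).

\bibitem{GN} A. Guionnet, J. Novak, \emph{Asymptotics of unitary multimatrix models: the Schwinger--Dyson lattice and topological recursion}, J. Funct. Anal. 268 (2015).

\bibitem{GK} Yu. Sh. Gurevich, I. O. Koryakov, \emph{Remarks on Berger's paper on the domino problem}, Siberian Math. J. 13 (1972).

\bibitem{HM} M. Hochman, T. Meyerovitch, \emph{A characterization of the entropies of multidimensional shifts of finite type}, Ann. of Math. 171 (2010).

\bibitem{Jeandel} E. Jeandel, \emph{The periodic domino problem revisited}, Theoret. Comput. Sci. 411 (2010).

\bibitem{KazSW} V. A. Kazakov, M. Staudacher, T. Wynter, \emph{Character expansion methods for matrix models of dually weighted graphs}, Comm. Math. Phys. 177 (1996).

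\bibitem{KosSW} I. K. Kostov, M. Staudacher, T. Wynter, \emph{Complex matrix models and statistics of branched coverings of 2D surfaces}, Comm. Math. Phys. 191 (1998).

\bibitem{Lind} D. Lind, \emph{A zeta function for $\Z^d$-actions}, in Ergodic Theory of $\Z^d$ Actions, London Math. Soc. Lecture Note Ser. 228, 1996.

\bibitem{MP} M. Magee, D. Puder, \emph{Matrix group integrals, surfaces, and mapping class groups I: $\mathrm U(n)$}, Invent. Math. 218 (2019).

\bibitem{MN} S. Matsumoto, J. Novak, \emph{Jucys--Murphy elements and unitary matrix integrals}, Int. Math. Res. Not. (2013).

\bibitem{Minsky} M. Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.

\bibitem{N1} J. Novak, \emph{Hypergeometric functions of random matrices and quasimodular forms}, arXiv preprint, October 2024.

\bibitem{N2} J. Novak, \emph{Quasimodular asymptotics of spherical integrals}, preprint, 2025.

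\bibitem{PBN} P. H. S. Palheta, M. R. Barbosa, M. Novaes, \emph{Commutators of random matrices from the unitary and orthogonal groups}, arXiv:2004.09266.

\bibitem{PLC} J. Purcell, Z. Li, T. Cubitt, \emph{Chaitin phase transition}, arXiv:2410.02600.

\bibitem{Robinson} R. M. Robinson, \emph{Undecidability and nonperiodicity for tilings of the plane}, Invent. Math. 12 (1971).

\bibitem{Specker} E. Specker, \emph{Nicht konstruktiv beweisbare S\"atze der Analysis}, J. Symbolic Logic 14 (1949).

\end{thebibliography}

\end{document}
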